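# Spectral List Heuristics for Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avis and Imamura showed that the best vertex cover list heuristic based on vertex degrees has approximation ratio $\sqrt{\Delta}/2+O(1)$. We allow the list to be sorted by any score that depends on the numbers of walks and closed walks of all lengths at a vertex, such as eigenvector, Katz or subgraph centrality. With ties broken in the worst way, the best possible ratio is $(1/4+o(1))\sqrt{\Delta}$. If the walk counts also record the degrees along each walk, as needed for PageRank and Laplacian scores, it is $\Theta(\Delta^{1/3})$. If they record $k$ rounds of colour refinement, with $k$ fixed, it is $\Theta(\Delta^{1/(k+2)})$.

Keywords: vertex cover, list heuristic, lower bound, cospectral vertices, Hadamard matrix

## 1 Introduction

A *vertex cover* of a graph is a set of vertices that meets every edge. A *list heuristic* looks for a small cover by sorting the vertices once and then scanning them in that order. Avis and Imamura [1] sorted by nonincreasing degree and selected each vertex that still had an uncovered edge. They proved a ratio of at most $\sqrt\Delta/2+3/2$ on graphs of maximum degree $\Delta$, and showed that every order based on degrees has ratio at least $\sqrt\Delta/2$. Delbot and Laforest [2] later gave a scanning rule, ListRight, that does at least as well on every list.

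The example in [1] has many adjacent vertices of equal degree, and these are easily told apart by other means. It is therefore natural to sort by a better measure of importance. Many standard measures are spectral: an entry of the Perron vector, a row sum of a resolvent, or a diagonal entry of a matrix exponential. Such scores depend on the whole graph. So they are not covered by the lower bound $\Omega(\Delta^{1/(k+1)}/k)$ of Kuhn, Moscibroda and Wattenhofer [3], which applies to algorithms that see only to distance $k$.

In this paper we determine how much such scores can gain, breaking ties in the worst way as in [1]. Walk counts in the adjacency matrix gain a factor of two, and asymptotically no more. A score that uses walks of length at most two has ratio at most $\sqrt\Delta/4+5/2$. On the other hand, we construct graphs on which every function of all the walk and closed walk counts has ratio at least $(1/4-o(1))\sqrt\Delta$, even with ListRight.

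We then let the counts record the colours along each walk after $k\ge1$ rounds of colour refinement. The best ratio lies between $\Delta^{1/(k+2)}/(100k)$ and $\Delta^{1/(k+2)}+1$, and the upper bound needs only one further round of refinement. For fixed $k$, then, all the spectral information is worth one round, up to a constant factor. The case $k=1$ includes PageRank and the diagonal entries of functions of the Laplacian.

Several ingredients are borrowed. Making two adjacent vertices indistinguishable is the strategy of [1] and [3], and the auxiliary graph in Lemma 8 is a variant of the cluster tree of [3] (see also [4]). Exchanging one set system for another with the same Gram matrix, as in Lemma 7, is the idea behind Godsil–McKay switching [5] and design switching [6]. The score in Theorem 4 is the Sinkhorn–Knopp iteration [7], whose scaling vectors were sorted to find Hall blockers in [8, 9]. We know of no earlier lower bound for arbitrary spectral orders.

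## 2 Preliminaries

Graphs are finite and simple unless loops are mentioned. We write $A$ for the adjacency matrix, $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector and $e_v$ for the unit vector of a vertex $v$. The degree of $v$ is $d_v$, and $Opt$ is the size of a minimum vertex cover. Throughout, $\Delta$ is an upper bound on the degrees, and $[n]=\{1,\dots,n\}$.

A *score* assigns a real number to each vertex, and the list is sorted by nonincreasing score. The rule of [1] scans from the left and selects a vertex if it has an uncovered edge. Call its output $C_L$. ListRight scans from the right and selects a vertex if it has a later neighbour that was not selected. Call its output $C_R$. The following is immediate by induction along the list.

**Fact 1.** *The set $C_L$ consists of the vertices that have a later neighbour. Both outputs are vertex covers, and $C_R\subseteq C_L$.*

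We prove upper bounds for $C_L$ and lower bounds for $C_R$, so all our bounds hold for both rules.

Colour refinement starts from a constant colouring $c_0$. The colour $c_{j+1}(v)$ consists of $c_j(v)$ and the multiset of the colours $c_j$ of the neighbours of $v$. Thus $c_1$ is the degree. The *$k$-profile* of $v$ records, for every finite sequence of colours of $c_k$, the number of walks and the number of closed walks that start at $v$ and have that colour sequence. In particular, the $0$-profile consists of the numbers
$$w_s(v)=(A^s\mathbf 1)_v\qquad\text{and}\qquad (A^s)_{vv}\qquad(s\ge0).$$

A score is *$k$-spectral* if, in each graph, vertices with the same $k$-profile have the same score. It may otherwise depend on the graph in any way. Let $\rho_k(\Delta)$ be the best ratio that a $k$-spectral score guarantees on graphs of maximum degree at most $\Delta$, under the worst order of ties. Either scanning rule may be used in this definition.

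Let $\mathcal M_k$ be the algebra generated by $A$ and the coordinate projections onto the colour classes of $c_k$. Two vertices $u,v$ have the same $k$-profile exactly when $Q_{uu}=Q_{vv}$ and $(Q\mathbf 1)_u=(Q\mathbf 1)_v$ for all $Q\in\mathcal M_k$. The inverse, exponential and eigenprojections of a matrix are polynomials in that matrix. Hence Katz centrality, subgraph centrality and the Perron vector of a connected graph are $0$-spectral. PageRank, random walk return probabilities and the diagonal of the Laplacian heat kernel are $1$-spectral. We make no claim about scores based on shortest paths, or on the signs of eigenvector entries.

**Lemma 2.** *If $u$ and $v$ have the same $0$-profile, then $Q_{uu}=Q_{vv}$ and $(Q\mathbf 1)_u=(Q\mathbf 1)_v$ for every $Q$ in the algebra generated by $I$, $A$ and $J$.*

*Proof.* Since $JA^sJ$ is a multiple of $J$, the algebra is spanned by the matrices $A^r$ and $A^rJA^s$. At $u$, the latter has diagonal entry $w_r(u)w_s(u)$ and row sum $w_r(u)\,\mathbf 1^{T}A^s\mathbf 1$. □

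We use two classical results. If $p\equiv3\pmod 4$ is prime, there is a Hadamard matrix of order $p+1$ [10]. By the prime number theorem for arithmetic progressions, the ratio of consecutive primes in a fixed reduced residue class tends to one.

## 3 Upper Bounds for Two Spectral Lists

In this section we give the scores that our lower bounds will match. Let $C^*$ be a minimum vertex cover and put $D=C_L\setminus C^*$. Every neighbour of a vertex of $D$ is in $C^*$, so
$$|C_L|\le Opt+|D|\qquad\text{and}\qquad\sum_{u\in D}\frac{d_u}{\Delta}\le Opt.\tag{1}$$

The first score is a degree in which neighbours of high degree are discounted. Put
$$g(v)=1-\frac{d_v}{\Delta},\qquad \sigma(v)=\sum_{z\sim v}g(z)=w_1(v)-\frac{w_2(v)}{\Delta}.$$

**Theorem 3.** *For $\Delta\ge4$, the $0$-spectral score $\sigma$ has approximation ratio at most $\sqrt\Delta/4+5/2$.*

*Proof.* Let $u\in D$ have $g(u)>0$. Each neighbour $z$ of $u$ has $\sigma(z)>0$, and we let it pay $g(u)/\sigma(z)$ to $u$. No vertex of $C^*$ pays more than one in total.

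By Fact 1, $u$ has a neighbour $v$ with $\sigma(v)\le\sigma(u)$. For every other neighbour $z$, the inequality $4d_z(\Delta-d_z)\le\Delta^2$ gives
$$\frac1{\sigma(z)}\ge\frac1{d_z}\ge\frac{4g(z)}{\Delta}.$$
So $u$ receives at least
$$g(u)\left(\frac1{\sigma(u)}+\frac{4(\sigma(u)-1)}{\Delta}\right)\ge g(u)\left(\frac4{\sqrt\Delta}-\frac4\Delta\right).$$
Therefore
$$\sum_{u\in D}g(u)\le\frac{\Delta}{4(\sqrt\Delta-1)}\,Opt\le\frac{\sqrt\Delta+2}{4}\,Opt.$$
Since $|D|=\sum_{u\in D}(g(u)+d_u/\Delta)$, the theorem follows from (1). □

For the second score we discard isolated vertices, which are never selected, and define
$$d^{(0)}(v)=1,\qquad d^{(j+1)}(v)=\sum_{z\sim v}\frac1{d^{(j)}(z)}.$$
Then $d^{(j)}$ is determined by $c_j$, and $d^{(k+1)}$ is $k$-spectral.

**Theorem 4.** *For $k\ge0$, the score $d^{(k+1)}$ has approximation ratio at most $\Delta^{1/(k+2)}+1$.*

*Proof.* Put $x_0(u)=d_u/\Delta$, and $x_j(u)=d^{(j+1)}(u)/d^{(j-1)}(u)$ for $j\ge1$. For $j\ge1$ we have
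$$\sum_{u\in D}x_j(u)\le\sum_{z\in C^*}\frac1{d^{(j)}(z)}\sum_{u\sim z}\frac1{d^{(j-1)}(u)}\le Opt,$$
and (1) gives the same bound for $j=0$. Each $u\in D$ has a neighbour whose score is at most its own, so $d^{(k+2)}(u)\ge1/d^{(k+1)}(u)$. Hence
$$\prod_{j=0}^{k+1}x_j(u)=\frac{d^{(k+1)}(u)\,d^{(k+2)}(u)}{\Delta}\ge\frac1\Delta .$$
By the inequality of arithmetic and geometric means, $\sum_{j=0}^{k+1}x_j(u)\ge(k+2)\Delta^{-1/(k+2)}$. Summing over $D$ gives $|D|\le\Delta^{1/(k+2)}Opt$. □

## 4 A Lower Bound for Spectral Lists

We now show that the constant in Theorem 3 cannot be improved.

**Theorem 5.** *Let $\varepsilon>0$. For every sufficiently large $\Delta$ there is a connected graph of maximum degree at most $\Delta$ on which every $0$-spectral score, with a suitable order of ties, gives*
$$|C_R|\ge(1/4-\varepsilon)\sqrt\Delta\cdot Opt.$$
*Consequently $\rho_0(\Delta)=(1/4+o(1))\sqrt\Delta$.*

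As in [1], a large independent set $U$ is covered by stars whose centres form a small set $V$, and $U$ is also attached to vertices of high degree. The task is to give the centre and the leaves of each star the same profile. The vertices of high degree will be the blocks of a Hadamard design, and some further sets will make the equalities exact.

**Parameters.** Fix integers $t\ge2$ and $\ell\ge2$ with $\ell\equiv2\pmod5$. Call $N$ *admissible* if $N\ge\ell^3$, $2\ell(\ell-1)$ divides $N$, and $4N-5$ is prime. Since $5$ is coprime to $8\ell(\ell-1)$, there are infinitely many admissible $N$, and the ratio of consecutive ones tends to one. For such an $N$ put
$$M=4N-6,\quad L=\frac N\ell,\quad \kappa=\frac N{\ell-1},\quad b=N+\kappa,\quad m=LMN,\quad \tau=N^2+bMN.$$
We will use the identities
$$bL=\kappa N,\qquad b(N-L)=N^2,\qquad(\ell-1)\kappa=N.\tag{2}$$

Take a Hadamard matrix of order $4N-4$ whose first row and first column are positive. Call its last $M$ columns *points*. The first row defines the block of all points. Every other row defines the block of points at which it is negative. Let $\mathcal B$ be this family of blocks, and let $\mathcal B'$ be the subfamily of the $2N-2$ blocks whose rows are positive in the second column.

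By orthogonality, each point lies in $2N-1$ blocks of $\mathcal B$ and in $N$ blocks of $\mathcal B'$. Any two points lie together in $N$ blocks of $\mathcal B$. In particular,
$$\sum_{B\in\mathcal B,\ B\ni x}|B|=MN+N-1\qquad\text{for every point }x.\tag{3}$$

**The graph.** We first build a graph $F$ on eight disjoint sets. Four of them are
$$V=[L]\times[M],\qquad U=V\times[N],\qquad H=[L]\times\mathcal B,\qquad K=[L]\times[\kappa].$$
The other four have sizes
$$|S|=b,\qquad|T|=(\ell-1)(2N-1),\qquad|W|=2N-1,\qquad|Y|=(M-1)(N-L).$$
The edges are as follows.

1. Join $(i,x,j)\in U$ to $(i,x)\in V$, to every $(i,B)\in H$ with $x\in B$, and to every $(i,c)\in K$.
2. Fix an $\ell$-regular graph on $[\kappa]$. For each of its edges $cc'$ and all $i,i'\in[L]$, join $(i,c)$ to $(i',c')$ in $K$. Each vertex of $K$ thus has $N$ neighbours in $K$.
3. Put a perfect matching on $S$.
4. Join $S$ completely to $V\cup W\cup Y$, and $K$ completely to $T\cup W$.

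Steps 2 and 3 are possible because $\kappa$ and $b$ are even and $\kappa>\ell$. Note that $|U|=m$, and that every vertex of $U\cup V$ has degree $N+b$.

Choose $T'\subseteq T$ of size $(\ell-1)N$, and put
$$H'=[L]\times\mathcal B',\qquad X=S\cup K\cup H'\cup T'.$$
The graph $G$ consists of $t$ disjoint copies of $F$, with the sets $X$ of any two different copies joined completely. It is connected. The joins are needed only to deal with ListRight.

**Lemma 6.** *In each copy of $F$, the adjacent vertices $u=(i,x,j)\in U$ and $v=(i,x)\in V$ have the same $0$-profile in $G$.*

*Proof.* All vectors below are supported on the given copy. Call such a vector *balanced* if its entries on $X$ sum to zero. The joins contribute nothing when a balanced vector is multiplied by $A$, so the product can be computed in $F$.

Consider first the following three vectors.

| | $U$ | $V$ | $(i,B)\in H$ | $K$ | $S$ | $T$ | $W$ | $Y$ |
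|---|---|---|---|---|---|---|---|---|
| $\delta$ | $1$ | $-N$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $\varphi$ | $-N$ | $N$ | $N\lvert B\rvert$ | $MN$ | $-m$ | $0$ | $0$ | $0$ |
| $\chi$ | $\tau$ | $-N^2-bm$ | $-N^2\lvert B\rvert$ | $0$ | $0$ | $\kappa m$ | $-Nm$ | $-bm$ |

They are balanced. Indeed, $\delta$ vanishes on $X$, while $\varphi$ and $\chi$ sum on $X$ to $-bm+\kappa m+Nm=0$ and $-N^2m+(\ell-1)N\kappa m=0$, respectively. We claim that
$$A\delta=\varphi,\qquad A\varphi=\chi,\qquad A\chi=\tau\varphi.\tag{4}$$
The first equation is read off from the edges. So is the second, using (3) on $U$, where the sum is $N+N(MN+N-1)+\kappa MN=\tau$. The third is immediate on $V,H,T,W$ and $Y$. On the remaining sets, (2) and (3) give
$$
\begin{aligned}
U:&\quad -N^2-bm-N^2(MN+N-1)=-N(\kappa MN+MN^2+N^2)=-N\tau,\\
K:&\quad MN\tau+(2N-1)\big((\ell-1)\kappa m-Nm\big)=MN\tau,\\
S:&\quad -LM(N^2+bm)-(2N-1)Nm-(M-1)(N-L)bm\\
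&\qquad=-m\big(N+\kappa MN+(2N-1)N+(M-1)N^2\big)=-m\tau.
\end{aligned}
$$
This proves (4).

The three vectors are also orthogonal to $\mathbf 1$. This is clear for $\delta$. We have $\mathbf 1^T\varphi=(N+b)\mathbf 1^T\delta=0$, because all degrees on $U\cup V$ are equal. In $\mathbf 1^T\chi$ the contributions of $T$ and $W$ cancel, which leaves
$$m\big(\tau-N-\kappa MN-(2N-1)N-(M-1)N^2\big)=0.$$

Next, for a vector $f$ supported on $V$, let $\hat f$ be the vector supported on $U$ with $\hat f(i,x,j)=f(i,x)$. Suppose that $f$ sums to zero, and write $\bar f(i)=\sum_xf(i,x)$. Then $f$ and $\hat f$ are balanced, and $Af=\hat f$. The vector $A\hat f$ is supported on $V\cup H\cup K$. Its values at $(i,x)$, $(i,B)$ and $(i,c)$ are, respectively,
$$Nf(i,x),\qquad N\sum_{x\in B}f(i,x),\qquad N\bar f(i).$$
It sums to zero on each of $V$, $H$, $H'$ and $[L]\times\{c\}$. Hence it is balanced and orthogonal to $\mathbf 1$, and $A^2\hat f$ is supported on $U$. By the design properties,
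$$(A^2\hat f)(i,x,j)=Nf(i,x)+N\big((N-1)f(i,x)+N\bar f(i)\big)+\kappa N\bar f(i)=N^2f(i,x)+bN\bar f(i).\tag{5}$$

Now write $e_v=f_0+f_1+f_2$, with all three vectors supported on $V$, where

- $f_0$ has the constant value $1/(LM)$ on $V$;
- $f_1$ is constant on each set $\{i'\}\times[M]$ and sums to zero;
- $f_2$ sums to zero on each set $\{i'\}\times[M]$.

By (5),
$$Af_1=\hat f_1,\qquad A^2\hat f_1=\tau\hat f_1,\qquad Af_2=\hat f_2,\qquad A^2\hat f_2=N^2\hat f_2.\tag{6}$$
The $N$ vertices $(i,x,\cdot)$ have the same neighbours. So $h=e_u-\hat e_v/N$ satisfies $Ah=0$ and $\mathbf 1^Th=0$. Since $\hat f_0/N-f_0=\delta/m$, we obtain $e_u-e_v=z_1+z_2$, where
$$z_1=h+\frac{\delta}{m}+\frac{\hat f_1}{N}-f_1,\qquad z_2=\frac{\hat f_2}{N}-f_2.$$

The vectors $h,\delta,\varphi,\chi$ and $f_r,\hat f_r,A\hat f_r$ for $r=1,2$ are all orthogonal to $\mathbf 1$. By (4) and (6) they span an $A$-invariant subspace, and this subspace contains $e_u-e_v$. Therefore $w_s(u)=w_s(v)$ for all $s$.

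For closed walks, put
$$\gamma_s=(A^s)_{uu}-(A^s)_{vv}=(e_u+e_v)^TA^s(z_1+z_2).$$
The vector $y=Az_2=A\hat f_2/N-\hat f_2$ satisfies $Ay=-Ny$ by (6), and $y(v)=f_2(v)=-y(u)$. Thus $z_2$ contributes nothing to $\gamma_s$ when $s\ge1$. Also $A^3z_1=\tau Az_1$ by (4) and (6), so $\gamma_{s+2}=\tau\gamma_s$ for $s\ge1$. Finally, $\gamma_0=\gamma_1=0$, and $\gamma_2=d_u-d_v=0$. Hence every $\gamma_s$ is zero. □

*Proof of Theorem 5.* By Lemma 6, ties can be ordered so that each vertex of $U$ precedes its neighbour in $V$. The complement of $C_R$ is independent, so it meets $X$ in at most one copy. In each of the other copies we have $S\subseteq C_R$. A vertex of $V$ in such a copy has only neighbours that are in $S$ or precede it, so it is not selected. All of $U$ must then be selected, and
$$|C_R|\ge(t-1)LMN.$$

Let $N$ grow with $t$ and $\ell$ fixed. The sets $V\cup H\cup K\cup S\cup T'$ of all the copies form a cover, so
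$$Opt\le t\left(8+\frac1{\ell-1}+o(1)\right)LN.$$
The degrees in $F$ are at most $4N^2+O(N)$, and $|X|\le3N^2/\ell+O(N)$. So $G$ has maximum degree at most $(4+3t/\ell+o(1))N^2$. Given a large $\Delta$, take the largest admissible $N$ for which $G$ has maximum degree at most $\Delta$. Then
$$\frac{|C_R|}{Opt}\ge\frac{4(1-1/t)-o(1)}{\big(8+\frac1{\ell-1}\big)\sqrt{4+3t/\ell}}\,\sqrt\Delta .$$
Choosing first $t$ and then $\ell$ large makes the coefficient exceed $1/4-\varepsilon$. The last assertion follows from Theorem 3. □

The same graph defeats every rule, with or without a list, that decides whether to select a vertex from its $0$-profile. Such a rule must select both ends of every edge between $U$ and $V$.

The graph also shows that the rule of [1] gains little from random ties. If ties are ordered uniformly at random, each vertex of $U$ precedes its neighbour in $V$ with probability $1/2$. The expected ratio of $C_L$ is then at least $(1/8-o(1))\sqrt\Delta$. For ListRight the convention on ties is essential, since a uniformly random list has expected ratio at most two [11].

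## 5 A Lower Bound for Lists That Use Colours

In this section we show that the exponent in Theorem 4 is optimal. We need a small graph in which the ends of many edges have the same $0$-profile, and a way of hiding its structure from colour refinement. The graph of Section 4 has too many vertices for this purpose, so we use a simpler one with a weaker constant.

Let $q\ge2$ be a power of two. Take a Sylvester Hadamard matrix of order $2q$ with positive first row, and let $V$ be its set of columns. Each of the other rows splits $V$ into two blocks of size $q$. Let $H$ be the set of these $4q-2$ blocks, and let $H'$ consist of the $2q$ blocks from some $q$ of the rows. Each point of $V$ lies in $2q-1$ blocks of $H$ and in $q$ blocks of $H'$. Any two points lie together in $q-1$ blocks of $H$.

Put $U=V\times[q+1]$, and take further sets with $|S|=q-1$ and $|Y|=2q(q-1)$. Join $(x,j)\in U$ to $x$ and to every block containing $x$. Join $S$ completely to $V\cup H'\cup Y$. Call this graph $F_q$.

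It has $n=4q^2+7q-3\le8q^2$ vertices and maximum degree $2q(q+1)$. The set $V\cup H\cup S$ is a cover of size less than $7q$. Each of $|U|$, $|Y|$ and $n-2q(q+1)$ is at least $q^2$.

**Lemma 7.** *All vertices of $U\cup V$ have the same $0$-profile in $F_q$.*

*Proof.* Define a second graph $F^*$ on $U$, $S$ and new copies $U^*$, $S^*$ of these sets. Join $(x,j)$ to $(x,j')^*$ for all $x,j,j'$. Join $S$ completely to $U^*$, and $S^*$ completely to $U$. The automorphism group of $F^*$ is transitive on $U\cup U^*$.

Identify $x\in V$ with $(x,1)^*$. The set $Z=U\cup V\cup S$ induces the same subgraph in $F_q$ and $F^*$, and its complement is independent in both. Moreover, two vertices of $Z$, not necessarily distinct, have the same number of common neighbours outside $Z$ in both graphs. This number is

- $2q-1$ for two vertices of $U$ with the same first coordinate;
- $q-1$ for any other two vertices of $U$;
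- $q$ for a vertex of $U$ and a vertex of $S$;
- $2q^2$ for two vertices of $S$;
- $0$ if one of the vertices is in $V$.

A walk that starts in $Z$ is made of edges inside $Z$, excursions of length two out of $Z$, and possibly one final step out of $Z$. So each vertex of $Z$ has the same numbers of walks and closed walks in the two graphs. The lemma follows from the symmetry of $F^*$. □

The next lemma provides the pattern along which copies of $F_q$ will be joined. A loop makes a vertex its own neighbour and counts once.

**Lemma 8.** *Let $k\ge1$ and $q\ge\max(k,2)$. There are a simple graph $R$ and a graph $P$ with loops, on a common vertex set $\Lambda$ with a nonempty subset $\Lambda_\emptyset$ of roots, such that:*

*(a) $R$ has maximum degree at most $q^k$, the roots are independent in $R$, and $|\Lambda\setminus\Lambda_\emptyset|\le(2k/q)|\Lambda_\emptyset|$;*

*(b) each root has a loop in $P$, and its other neighbours in $P$ are neighbours in $R$;*

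*(c) for each colour class of the colouring $c_{k-1}$ of $R$, every vertex has as many neighbours in that class in $P$ as in $R$.*

*Proof.* Put $\nu_s=q^{k-1-s}$ for $-1\le s\le k-1$, and $\nu_k=0$. Take a cluster of vertices $\Lambda_\pi$ for every sequence $\pi$ in $\{0,\dots,k-1\}$ whose terms decrease by at least two at each step. The empty sequence gives the roots.

If $\pi s$ is such a sequence, join $\Lambda_\pi$ to $\Lambda_{\pi s}$ in $R$ by disjoint complete bipartite graphs. Each of these has $\nu_{s-1}$ vertices in $\Lambda_\pi$ and $\nu_s-\nu_{s+1}$ vertices in $\Lambda_{\pi s}$, and together they span both clusters. The required divisibilities hold if $|\Lambda_\emptyset|$ is a large power of $q$.

Every degree is $\nu_0$ or $\nu_{-1}=q^k$. Since $|\Lambda_{\pi s}|\le|\Lambda_\pi|/q$, the number of non-roots per root is at most $(1+1/q)^k-1\le2k/q$. This proves (a).

Colours in $R$ are constant on clusters, so we may write $c_j(\pi)$. We claim that, whenever $s\pi$ indexes a cluster,
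$$c_j(s\pi)=c_j(\pi)\qquad\text{for }j\le s+|\pi|.$$
We use induction on $j$, the case $j=0$ being trivial. For $j\ge1$ the two clusters agree in $c_{j-1}$, and it remains to compare their neighbours.

If $\pi$ is nonempty, deleting the initial $s$ matches the clusters adjacent to $\Lambda_{s\pi}$ with those adjacent to $\Lambda_\pi$. The numbers of neighbours agree, and so do the colours $c_{j-1}$, by induction.

If $\pi$ is empty, the clusters $\Lambda_{ss'}$ and $\Lambda_{s'}$ with $s'\le s-2$ are matched in the same way. The remaining neighbours of a vertex of $\Lambda_s$ are $\nu_{s-1}$ roots. The remaining neighbours of a root are $\nu_{s-1}$ vertices in clusters $\Lambda_{s'}$ with $s'\ge s-1\ge j-1$. By induction these have the same colour $c_{j-1}$ as the roots. This proves the claim.

In particular, the cluster $\Lambda_{k-1}$ and the roots agree in $c_{k-1}$. Each root has one neighbour in $\Lambda_{k-1}$, and each vertex of $\Lambda_{k-1}$ is adjacent to $q$ roots. To obtain $P$ from $R$, delete these edges and put a loop on each root. Then partition $\Lambda_{k-1}$ into sets of size $q$, and make each set a clique with loops. Properties (b) and (c) follow. □

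**Theorem 9.** *For all $k\ge1$ and $\Delta\ge1$,*
$$\frac{\Delta^{1/(k+2)}}{100k}\le\rho_k(\Delta)\le\Delta^{1/(k+2)}+1.$$

*Proof.* The upper bound is Theorem 4. The lower bound is trivial unless $\Delta^{1/(k+2)}>100k$. In that case let $q$ be the largest power of two with $8q^{k+2}\le\Delta$. Then $q>\Delta^{1/(k+2)}/4>25k$, so Lemma 8 applies.

Let $A_F$ be the adjacency matrix of $F_q$, and identify $P$ and $R$ with their adjacency matrices. Define $G$ by
$$A=A_F\otimes P+(J-A_F)\otimes R.$$
This is a symmetric 0-1 matrix with zero diagonal. Its vertices are pairs $(z,\lambda)$, and we call the set of pairs with a given $\lambda$ a *layer*.

The vertex $(z,\lambda)$ receives $d_z$ neighbours from each layer adjacent to $\lambda$ in $P$, and $n-d_z$ from each layer adjacent to $\lambda$ in $R$. Consider any colour class of $c_j$ in $R$, with $j\le k-1$. By (c), the number of neighbours of $(z,\lambda)$ in the layers of that class is $n$ times the number of $R$-neighbours of $\lambda$ in the class. Thus $G$ has maximum degree at most $nq^k\le\Delta$. Also, by induction on $j\le k$, the colour $c_j(z,\lambda)$ in $G$ is determined by $c_j(\lambda)$ in $R$.

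The colour classes of $c_k$ in $G$ are therefore unions of layers. So every matrix in $\mathcal M_k$ is a sum of terms $Q\otimes Q'$, with $Q$ in the algebra generated by $I$, $A_F$ and $J$. At $(z,\lambda)$ such a term has diagonal entry $Q_{zz}Q'_{\lambda\lambda}$ and row sum $(Q\mathbf 1)_z(Q'\mathbf 1)_\lambda$. By Lemmas 2 and 7, within each layer all vertices of $U\cup V$ have the same $k$-profile. Order the ties so that $U$ precedes $V$ in every layer.

By (a) and (b), each root layer induces a copy of $F_q$, and different root layers are not adjacent. We claim that $C_R$ contains at least $q^2$ vertices of each root layer $\lambda$. There are three cases.

1. Some unselected vertex $(z,\lambda')$ with $\lambda'\ne\lambda$ has a neighbour in the layer. By (b), $\lambda'$ is adjacent to $\lambda$ in $R$. So this vertex has at least $n-d_z\ge q^2$ neighbours in the layer, and all of them are selected.
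2. Some vertex of $S$ in the layer is unselected. Then all of $Y$ is selected.
3. Otherwise, every neighbour of a vertex of $V$ is selected or precedes it. Then no vertex of $V$ is selected, so all of $U$ is.

This proves the claim. On the other hand, we obtain a cover by taking $V\cup H\cup S$ in each root layer and all vertices of the other layers. Hence
$$Opt\le\left(7q+\frac{2k}{q}\cdot8q^2\right)|\Lambda_\emptyset|\le23kq\,|\Lambda_\emptyset|,$$
and
$$\frac{|C_R|}{Opt}\ge\frac q{23k}\ge\frac{\Delta^{1/(k+2)}}{100k}.$$
□

For $k=1$, Theorem 9 says that no combination of PageRank, walk counts and diagonal entries of functions of the Laplacian improves on the score $\sum_{z\sim v}1/d_z$ by more than a constant factor in the worst case. We have not determined the leading constant of $\rho_k(\Delta)$ for any $k\ge1$.
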